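\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\g}{\mathbf{g}}
\newcommand{\PNE}{\textit{PNE}_{\g}}
\newcommand{\PNEp}{\textit{PNE}_{\g}^{+}}

\begin{document}

\title{Games on Social Networks:\\ A Short Solution of Goyal's Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goyal asked whether the local public goods game has, on every network, a pure Nash equilibrium in which a player with more neighbors never earns less than a player with fewer. Kakhbod and Teneketzis showed that it does not, by examining six cases on a tree of depth five. We give a two-paragraph proof that needs no such analysis. It covers their tree, all extensions of that tree along its terminal nodes, and every rooted tree whose terminal nodes all have depth at least four and whose non-terminal degrees increase strictly away from the root. It also yields a connected counterexample with seven players.
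\end{abstract}

\section{Introduction-Motivation}

In the model of Bramoull\'e and Kranton (2007), each player pays for her own effort and benefits from the efforts of her neighbors as well. An additional neighbor is an additional source of free benefits, so it is natural to ask whether some equilibrium always ranks the players' payoffs in the order of their degrees. This question was raised by Goyal (2007, pg.~39).

Kakhbod and Teneketzis (2011) answered it in the negative, and theirs is the only proof we know. They fix a tree, distinguish six cases according to the efforts of the root and of its two grandchildren, and refute each case. They then state that the argument carries over to a class of trees with increasing degrees, and to extensions of their tree along its terminal nodes.

In this note we replace the six cases by one observation. On these networks, an equilibrium of the kind Goyal asks for forces three consecutive players to contribute. The middle player then has access to more effort than the first, although all contributors have access to the same amount. The comparison between a leaf and its neighbor is not new. It occurs in Case~3 of Kakhbod and Teneketzis, and Pandit and Kulkarni (2016, Lemma~6) use it to show that in a forest the contributors form isolated nodes and isolated links. What we add is a direct way to force the three contributors. Every fact we use is proved below.

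Section~\ref{model} describes the game and the problem. Section~\ref{prelim} recalls two elementary lemmas. Section~\ref{main} contains the theorem and the examples, and Section~\ref{discussion} discusses the assumptions on the class of trees.

\section{The Model and Goyal's Problem}
\label{model}

The players are the nodes of a finite, connected, undirected graph $\g$. Player $i$ has a set $N_i$ of neighbors and degree $d_i:=|N_i|$, and she chooses an effort $s_i$ from a compact interval $\mathbf S\subset\mathbb R_+$. At the profile $s$, the total effort available to her and her payoff are
\[
t_i:=s_i+\sum_{j\in N_i}s_j,
\qquad
\Pi_i:=f(t_i)-c\,s_i .
\]
Here $c>0$, $f(0)=0$, $f'>0$, $f''<0$, and $f'(\delta)=c$ for some $\delta>0$. We assume $[0,\delta]\subseteq\mathbf S$, as is implicit in the description of equilibria used by Kakhbod and Teneketzis. We say that player $i$ \emph{contributes} if $s_i>0$.

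Let $\PNE$ be the set of pure Nash equilibria, and let
\[
\PNEp:=\bigl\{s\in\PNE:\ d_i<d_j\ \Rightarrow\ \Pi_i\le\Pi_j\ \text{ for all players } i,j\bigr\}.
\]

\noindent\textbf{Goyal's Problem}: \textit{Does $\PNEp\neq\emptyset$ hold for every $\g$?}

\section{Preliminaries}
\label{prelim}

The first lemma is the standard equilibrium condition of Bramoull\'e and Kranton (2007). The second is Lemma~2 of Kakhbod and Teneketzis (2011) in contrapositive form.

\begin{lemma}
\label{eq}
A profile $s$ is in $\PNE$ if and only if $t_i\ge\delta$ for every player $i$, with equality whenever $i$ contributes.
\end{lemma}

\begin{proof}
The derivative of $\Pi_i$ in $s_i$ is $f'(t_i)-c$, which has the sign of $\delta-t_i$. So the unique best reply of $i$ is $\max\{0,\ \delta-\sum_{j\in N_i}s_j\}$.
\end{proof}

In particular, equilibria exist: let the members of a maximal independent set choose $\delta$ and everybody else $0$.

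\begin{lemma}
\label{mono}
Let $s\in\PNEp$. If $j$ contributes and $d_i<d_j$, then $i$ contributes.
\end{lemma}

\begin{proof}
Otherwise, by Lemma~\ref{eq}, $\Pi_i=f(t_i)\ge f(\delta)>f(\delta)-c\,s_j=\Pi_j$.
\end{proof}

\section{A Class of Examples}
\label{main}

\begin{theorem}
\label{thm}
Suppose that $\g$ contains a path $u,v,w$ such that
\begin{equation}
\label{deg}
d_u<d_v<d_w<d_x\qquad\text{for every } x\in N_w\setminus\{v\}.
\end{equation}
If $d_u=1$, or if $\g$ is a tree, then $\PNEp$ is empty.
\end{theorem}

\begin{proof}
Suppose $s\in\PNEp$. Since $t_w\ge\delta$, someone in $N_w\cup\{w\}$ contributes. All these players have degree greater than $d_u$, so $u$ contributes by Lemma~\ref{mono}. Hence $s_v<t_u=\delta\le t_w$, so someone in $N_w\cup\{w\}$ \emph{other than $v$} contributes. By \eqref{deg} and Lemma~\ref{mono}, $w$ contributes, and then so does $v$.

Now choose a path $i,j,k$ of contributors such that $j$ is the only contributing neighbor of $i$. If $d_u=1$, take $u,v,w$. In a tree, take the first three nodes of a longest path of contributors; a second contributing neighbor of $i$ would lengthen that path or close a cycle. Lemma~\ref{eq} gives
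\[
\delta=t_i=s_i+s_j<s_i+s_j+s_k\le t_j=\delta,
\]
a contradiction.
\end{proof}

The network in Figure~\ref{fig} has $d_u=1$, $d_v=2$, $d_w=3$ and $d_x=d_y=4$. Thus the answer to Goyal's problem is negative already with seven players. Giving $x$ and $y$ further common neighbors produces a counterexample of every larger size.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\node (u) at (0,0) {$u$};
\node (v) at (1.6,0) {$v$};
\node (w) at (3.2,0) {$w$};
\node (x) at (4.8,1.1) {$x$};
\node (y) at (4.8,-1.1) {$y$};
\node (p) at (6,0) {$p$};
\node (q) at (7.8,0) {$q$};
\draw (u)--(v) (v)--(w) (w)--(x) (w)--(y) (x)--(y)
      (x)--(p) (y)--(p) (x)--(q) (y)--(q);
\end{tikzpicture}
\caption{A network with links $uv$, $vw$, $wx$, $wy$, $xy$, $xp$, $yp$, $xq$, $yq$, for which $\PNEp$ is empty.}
\label{fig}
\end{figure}

We turn to the networks of Kakhbod and Teneketzis. In a rooted tree, the \emph{depth} of a node is its distance from the root, and a node is \emph{terminal} if it has no children. Call the tree \emph{increasing} if every non-terminal node other than the root has strictly larger degree than its parent. An \emph{extension along the terminal nodes} is obtained by adding any players and links, provided that no new link touches a non-terminal node of the original tree. An extension may contain cycles.

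\begin{corollary}
\label{cor}
The set $\PNEp$ is empty when $\g$ is
\begin{itemize}
\item[(a)] the tree of Kakhbod and Teneketzis (2011, Section~4), or any extension of it along the terminal nodes;
\item[(b)] an increasing tree in which some non-terminal node of depth at least $2$ has no terminal child. This includes every increasing tree whose terminal nodes all have depth at least $4$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) In their labeling the root is $v_2$, and
\[
N_{v_2}=\{v_3\},\qquad N_{v_3}=\{v_2,v_4,v_5\},\qquad N_{v_5}=\{v_3,v_6,v_7,v_8\},
\]
while $v_6,v_7,v_8$ have degree greater than $4$. These facts remain true in every extension. Apply Theorem~\ref{thm} to the path $v_2,v_3,v_5$.

(b) Apply Theorem~\ref{thm} with $w$ the given node, $v$ its parent and $u$ its grandparent. If all terminal nodes have depth at least $4$, any node of depth $2$ can serve as $w$.
\end{proof}

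\section{Conclusion/Discussion}
\label{discussion}

The hypotheses $d_u=1$ and \eqref{deg}, for the path $v_2,v_3,v_5$, are among the facts on which the original six cases rely. Theorem~\ref{thm} therefore applies to every network to which that argument applies. For trees it also allows a root of any degree, and it lowers the required depth from $5$ to $4$.

Depth $3$ is not enough. Take a path $r,a,b$ rooted at $r$ and give $b$ two terminal children. Let $r$ and $a$ choose $\delta/2$, let $b$ choose $0$, and let the terminal nodes choose $\delta$. By Lemma~\ref{eq} this is an equilibrium. The players of degree $1$ earn at most $f(\delta)-c\delta/2$, player $a$ earns exactly this amount, and $b$ earns $f(5\delta/2)$. So the profile is in $\PNEp$.

Kakhbod and Teneketzis describe their class as the trees of depth at least $5$ in which the degrees of non-terminal nodes increase with the distance from the root. We have read this as saying that the increase is strict and that \emph{every} terminal node has depth at least $5$. Corollary~\ref{cor}(b) proves their claim in that form. The claim is false if either condition is relaxed as follows.
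\begin{itemize}
\item \textit{The increase is only weak.} On a path with seven nodes, the efforts $\delta,0,\delta,0,\delta,0,\delta$ form an equilibrium in which the two endpoints have the lowest payoff. It is thus in $\PNEp$.
\item \textit{Only some terminal node has depth $5$.} Take a path $r,a_1,a_2,a_3,a_4$ rooted at $r$, and attach $1,2,3,5$ terminal nodes to $a_1,a_2,a_3,a_4$, respectively. The degrees along the path are $1,3,4,5,6$. Let the players of degree $1$ choose $\delta$ and the others $0$. This is an equilibrium in which the former earn $f(\delta)-c\delta$, while $a_1,a_2,a_3,a_4$ earn $f(2\delta)$, $f(2\delta)$, $f(3\delta)$, $f(5\delta)$. It too is in $\PNEp$.
\end{itemize}

Theorem~\ref{thm} gives only a sufficient condition for $\PNEp$ to be empty. We do not characterize all such networks, and we do not claim that seven is the least possible number of players.

\section*{References}

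\noindent Bramoull\'e, Y. and R.~Kranton (2007), ``Public Goods in Networks'', \textit{Journal of Economic Theory} 135, 478--494.

\medskip
\noindent Goyal, S. (2007), \textit{Connections: An Introduction to the Economics of Networks}, Princeton University Press.

\medskip
\noindent Kakhbod, A. and D.~Teneketzis (2011), ``Games on Social Networks: On a Problem Posed by Goyal'', \textit{Economics Bulletin} 31(3), 2177--2184. We follow the numbering of arXiv:1001.3896.

\medskip
\noindent Pandit, P. and A.~A.~Kulkarni (2016), ``A Linear Complementarity Based Characterization of the Weighted Independence Number and the Independent Domination Number in Graphs'', arXiv:1603.05075.

\end{document}
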